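# Tight Stopping Rules for Simultaneous Perturbation Stochastic Approximation with Harmonic Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Matching upper and lower bounds are given for the number of iterations of simultaneous perturbation stochastic approximation (SPSA) with Bernoulli perturbations and a family of harmonic gains. In the noise-free quadratic problem of dimension $n\ge2$ and condition number $\kappa\ge2$, with gain $1/(n+2k/\kappa)$, a small relative error $\alpha$ with a small failure probability $\gamma$ takes $\Theta(\kappa(n+\log(1/\gamma))/\alpha^2)$ iterations in the worst case. Thus the dependence on $\gamma$ of the first term in the stopping rule of Wada and Fujisaki can be improved exponentially. Their second term, which accounts for noise, is shown to be optimal up to a constant factor. The new rule extends to smooth strongly convex functions with exact directional derivatives. It contains the constant $1-\mathrm e/8$, which comes from a sharp inequality for random signs and is best possible when this larger class and larger gain offsets are allowed. In that setting Bernoulli perturbations can need about $1.51$ times as many iterations as spherical ones.**

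## I. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) [2] minimizes a function of $n$ variables from two measurements per iteration, taken along a random direction. The usual direction is a vector of independent signs, a choice supported by its asymptotic optimality [3].

Wada and Fujisaki [1] asked after how many iterations the error is at most $\alpha$ times the initial error plus $\beta$, with probability $1-\gamma$. For quadratic functions with Hessian between $I/2$ and $I$, gain $1/(n+k)$, and noise variance $\sigma^2$, their answer is the larger of

$$
\tau_1=\frac{n+1}{\alpha^2}\Big(1+\sqrt{\frac{n\mathrm e}{\gamma}}\Big)-n,\qquad
\tau_2=2\Big(\frac{6n\sigma^2\mathrm e}{\beta^2\gamma}\Big)^{3/2}-n. \tag{1}
$$

We determine how far this rule can be improved for the same algorithm. For small $\alpha$ and $\gamma$, the correct order of the first term is $(n+\log(1/\gamma))/\alpha^2$, and the second term already has the correct order. For a general condition number $\kappa$, an example shows that $\log(1/\gamma)$ must be multiplied by $\kappa$. The cause is a rare sequence of perturbations that lowers the function value while carrying the iterate far from the solution.

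The constant in the new rule comes from the following inequality. If $\delta$ is a vector of independent signs, $g\perp h$, and $\|h\|\le1$, then

$$
\mathsf E\exp\Big(-(\delta^{\rm T}g)(\delta^{\rm T}h)-\frac{(\delta^{\rm T}g)^2}{2\rho}\Big)\le1,\qquad \rho\doteq1-\frac{\mathrm e}{8}=0.6602\ldots \tag{2}
$$

A Gaussian vector satisfies (2) with $1$ in place of $\rho$. We prove that $\rho$ is optimal for signs, both in (2) and in the resulting stopping rule for smooth strongly convex functions.

The closest earlier bounds are due to Ye [6], [7]. For Gaussian directions, [6] reduces the *function gap* by a factor $\epsilon$ in $O(n\kappa\log(1/\epsilon)+\log(1/\gamma))$ steps. Our lower bound shows that, for SPSA with harmonic gains, a confidence term independent of $\kappa$ is impossible for the *distance* used in [1]. Almost sure and mean rates are given in [4], [5]. The general concentration bounds of [8], [9] do not identify the joint dependence on $n$, $\kappa$, and $\gamma$, and the oracle lower bounds of [10] concern constant confidence. Cao [11] observed that Bernoulli perturbations need not be optimal for a single iteration.

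Several ingredients are borrowed. The role of the vector $(1,-1,0,\dots,0)$ in large deviations of sign matrices appears in [13]. Inequalities of the form (2) are classical under conditional symmetry [14], which is absent here. One step of our proof follows Haagerup's combination of the Fourier transform with Hölder's inequality [15]. The noise lower bound uses the familiar device of one rare large error, as in [12].

Section II states the results. Section III proves the stopping rule, and Section IV constructs the examples. Sections V–VII contain remarks, numerical values, and conclusions. Standard tools are collected in the Appendix.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Let $n\ge2$, $\kappa\ge2$, and $\mu=1/\kappa$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $1$-Lipschitz gradient, and let $\mathcal Q\subset\mathcal F$ consist of the quadratic ones. The minimizer is $x^*$, and $\|\cdot\|$ is the Euclidean norm. SPSA is the recursion

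$$
x_{k+1}=x_k-a_k\frac{f(x_k+c_k\delta_k)-f(x_k-c_k\delta_k)+\varepsilon_k^+-\varepsilon_k^-}{2c_k}\,\delta_k, \tag{3}
$$

where the $\delta_k$ are independent and uniform on $\{-1,1\}^n$. The noise variables $\varepsilon_k^\pm$ are i.i.d., independent of the perturbations, with mean $0$ and variance $\sigma^2$.

For $f\in\mathcal Q$ and $\sigma=0$, (3) is exactly

$$
x_{k+1}=x_k-a_k\delta_k\delta_k^{\rm T}\nabla f(x_k). \tag{4}
$$

For $f\in\mathcal F$, (4) is the noise-free limit $c_k\to0$. The three theorems below concern (4) with the gains

$$
a_k=\frac1{A+2\mu k},\qquad A\ge n .
$$

The setting of [1] is $\kappa=2$, $A=n$.

Given $\alpha,\gamma\in(0,1)$, put $\Gamma=\log(1/\gamma)$. For a class $\mathcal C$, let $K_{\mathcal C}$ be the smallest $k$ such that

$$
\mathsf P\big(\|x_{k+1}-x^*\|\le\alpha\|x_1-x^*\|\big)\ge1-\gamma \tag{5}
$$

for all $f\in\mathcal C$ and all $x_1$. With $\chi=\Gamma/(A-1)$, define

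$$
L\doteq\frac{1+\sqrt{2\chi/(\rho(2-n/A))}}{1-\sqrt{2\mu\chi}},\qquad
\Psi_1\doteq A\,\mathrm e^{n\mu/(2A)}L^2,\qquad
\Psi_2\doteq \mathrm e^2(\kappa A+2\Gamma+4),
$$

where $\Psi_1=\infty$ if $2\mu\chi\ge1$. Let $\Psi=\min\{\Psi_1,\Psi_2\}$.

*Theorem 1:* For every $f\in\mathcal F$ and every $x_1$, with probability at least $1-\gamma$,

$$
\|x_{k+1}-x^*\|^2\le\Psi a_k\|x_1-x^*\|^2\quad\text{for all }k\ge0 .
$$

Hence (5) holds for every $k\ge\tau\doteq\frac\kappa2(\Psi/\alpha^2-A)$. Moreover, $\Psi\le134(A+\Gamma)$.

Quadratic functions already show that the order of $\tau$ cannot be reduced.

*Theorem 2:* Let $\gamma\le1/32$.

(i) We have $A+2\mu K_{\mathcal Q}\ge10^{-5}(A+\Gamma)/\alpha^2$. Thus, for $\alpha\le10^{-3}$, both $K_{\mathcal Q}$ and $K_{\mathcal F}$ equal $\kappa(A+\Gamma)/\alpha^2$ up to absolute constant factors.

(ii) If $A=n\to\infty$, $\Gamma/n\to0$, and $\alpha\to0$, then both numbers equal

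$$
(1+o(1))\,\frac{\kappa\,\mathrm e^{1/(2\kappa)}\,n}{2\alpha^2}.
$$

*Corollary 1:* Consider (3) in the setting of [1], that is, $\kappa=2$, $A=n$, and $c_k=(n+k)^{-1/6}$. Let $\alpha\le10^{-3}$, $\beta>0$, and $\gamma\le1/32$. The smallest $k$ such that

$$
\mathsf P\big(\|x_{k+1}-x^*\|\le\alpha\|x_1-x^*\|+\beta\big)\ge1-\gamma
$$

for all $f\in\mathcal Q$, all $x_1$, and all noise laws of variance $\sigma^2$ is, up to absolute constant factors,

$$
\frac{n+\log(1/\gamma)}{\alpha^2}+\Big(\frac{n\sigma^2}{\beta^2\gamma}\Big)^{3/2}.
$$

The last result concerns the coefficient of $\Gamma$. Let $K^\circ_{\mathcal F}$ be defined like $K_{\mathcal F}$, but with $\delta_k$ in (4) uniform on the sphere of radius $\sqrt n$. Put $k_*=\kappa\Gamma/(2\alpha^2)$.

*Theorem 3:* Theorem 1 becomes false if $\rho$ is replaced by any larger constant. Furthermore, for every $\epsilon>0$ there are $n,A,\kappa,\gamma$ such that, for all sufficiently small $\alpha$,

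$$
K^\circ_{\mathcal F}\le(1+\epsilon)k_*,\qquad
K_{\mathcal F}\le(1+\epsilon)\frac{k_*}{\rho},\qquad
K_{\mathcal F}\ge(1-\epsilon)\frac{k_*}{\rho}.
$$

The same statement holds with the last inequality replaced by $K_{\mathcal Q}\ge1.23\,k_*$.

## III. PROOF OF THEOREM 1

We begin with the inequality for signs. For a symmetric matrix $B\prec\rho I$, write

$$
Z(B)=\mathsf E\exp(\delta^{\rm T}B\delta/2),\qquad \Delta(B)=\det(I-B/\rho).
$$

*Lemma 1:* In every dimension, if $B\prec\rho I$ has at most one positive and at most one negative eigenvalue, then

$$
Z(B)\le\max\{1,\Delta(B)^{-\rho/2}\}. \tag{6}
$$

In particular, (2) holds.

*Proof:* To deduce (2), take $\tilde h=h+g/\rho$ and $B=\rho(hh^{\rm T}-\tilde h\tilde h^{\rm T})$. The left side of (2) is $Z(B)$. The matrix $I-B/\rho$ is positive semidefinite, and

$$
\Delta(B)=(1-\|h\|^2)(1+\|\tilde h\|^2)+\|h\|^4\ge1 .
$$

So $B\prec\rho I$, and (6) gives (2). We prove (6) by induction on the dimension.

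*Step 1: A scalar inequality.* We claim that, for $-1\le q<\rho$ and all real $\ell$,

$$
\mathrm e^{q/2}\cosh\ell\le(1-q/\rho)^{-\rho/2}\exp\frac{\ell^2}{2(\rho-q)}. \tag{7}
$$

With $b=\rho-q\in(0,1+\rho]$, this says that

$$
C(b)\doteq\sup_\ell\Big(\log\cosh\ell-\frac{\ell^2}{2b}\Big)\le\frac12\Big(b-\rho-\rho\log\frac b\rho\Big).
$$

The right side is convex and nonnegative, and $C(b)=0$ for $b\le1$.

The function $C$ is convex, because $C(b)=\sup_m(bm^2/2-J(m))$, where $J$ is the convex conjugate of $\log\cosh$. At $b_0=1.6/\tanh1.6>1.73>1+\rho$, the supremum is attained at $\ell=1.6$, which gives $C(b_0)<0.21$. Therefore $C(b)\le0.288(b-1)$ on $[1,1+\rho]$. On this interval, the tangent at $b=3/2$ bounds the right side below by $0.009+0.279(b-1)$. This proves (7).

*Step 2: Removing a coordinate.* Suppose that a diagonal entry $q$ of $B$ is at least $-1$. After a permutation, write

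$$
B=\begin{bmatrix}q&d^{\rm T}\\ d&B_0\end{bmatrix},\qquad B'=B_0+\frac{dd^{\rm T}}{\rho-q}.
$$

Averaging over the first sign with (7), and using the Schur complement formula, we obtain

$$
Z(B)\le(1-q/\rho)^{-\rho/2}Z(B'),\qquad \Delta(B)=(1-q/\rho)\Delta(B'),\qquad B'\prec\rho I. \tag{8}
$$

The matrix $B-\operatorname{diag}(\rho,0,\dots,0)$ has at most one positive and at most two negative eigenvalues. Its Schur complement at the negative pivot $q-\rho$ is $B'$. Hence $B'$ satisfies the hypothesis of the lemma. Its diagonal entries are at least those of $B_0$.

If at most one diagonal entry of $B$ is below $-1$, we can apply (8) until one coordinate remains. In dimension one, $\mathrm e^{q/2}\le(1-q/\rho)^{-\rho/2}$ for all $q<\rho$. Thus $Z(B)\le\Delta(B)^{-\rho/2}$ in this case, which includes the base of the induction.

If some diagonal entry lies in $[-1,0]$, the factor in the first inequality of (8) is at most one, and (6) follows from the induction hypothesis.

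We may therefore assume that each diagonal entry is either positive or below $-1$, and that at least two are below $-1$. Write $B=puu^{\rm T}-rvv^{\rm T}$ with orthonormal $u,v$, $0\le p<\rho$, and $r>0$. It suffices to prove

$$
(1-p)Z(B)^2\le1-\rho+\frac{\rho^2}{\rho+r}=1-p_0,\qquad p_0\doteq\frac{\rho r}{\rho+r}. \tag{9}
$$

Indeed, (9) gives $Z(B)\le1$ if $p\le p_0$. If $p>p_0$, integrating $1/(1-s)\le1/(1-s/\rho)$ over $[p_0,p]$ gives

$$
\frac{1-p_0}{1-p}\le\Big(\frac{1-p_0/\rho}{1-p/\rho}\Big)^{\rho}=\Delta(B)^{-\rho}.
$$

*Step 3: A Fourier bound.* With independent standard normal variables $\xi,\zeta$,

$$
Z(B)=\mathsf E\prod_j\cosh(\sqrt p\,u_j\xi+\mathrm i\sqrt r\,v_j\zeta).
$$

Define

$$
W(x,y)=\mathrm e^{-x^2}|\cosh(x+\mathrm iy)|^2=\tfrac12\mathrm e^{-x^2}(\cosh2x+\cos2y)\in[0,1].
$$

Take absolute values and absorb $\mathrm e^{p\xi^2/2}$ into the density of $\xi$. This gives

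$$
\sqrt{1-p}\,Z(B)\le\mathsf E\prod_jW_j^{1/2}, \tag{10}
$$

where $W_j=W(\sqrt{p/(1-p)}\,u_j\xi,\sqrt r\,v_j\zeta)$.

Put $t_j=rv_j^2$ and $\eta_j=\mathrm e^{-2t_j}$. Consider an index with $B_{jj}<-1$, so that $t_j>1$. Let $s^2=pu_j^2/(1-p)$. Gaussian integration gives

$$
\mathsf EW_j=\tfrac12\sqrt w\,(\mathrm e^{1-w}+\eta_j),\qquad w=(1+2s^2)^{-1}.
$$

This expression decreases for $w\in[0.55,1]$, since $(2w-1)\mathrm e^{1-w}>0.15>\eta_j$ there. Also, $\max_w\frac12\sqrt w\,\mathrm e^{1-w}=\sqrt{\mathrm e/8}=\sqrt{1-\rho}$. Consequently,

$$
\mathsf EW_j\le\sqrt{1-\rho}+\tfrac12\sqrt{0.55}\,\eta_j\le\sqrt{1-\rho}\,(1+0.64\eta_j)\le0.634. \tag{11}
$$

Similarly, with $w=(1+4s^2)^{-1}$,

$$
\mathsf EW_j^2=\sqrt w\Big(\frac{\mathrm e^{2-2w}}8+\frac14+\frac{\eta_j}2\mathrm e^{(1-w)/2}+\frac{\eta_j^4}8\Big)\le0.53. \tag{12}
$$

To check (12), split the range of $w$ at $1/2$ and $3/4$. On the three intervals, $\sqrt w\,\mathrm e^{2-2w}/8$ is at most $0.281$, $0.241$, $0.179$, and $\sqrt w/4$ is at most $0.177$, $0.217$, $0.25$. The other terms total at most $0.068$, since $w\mathrm e^{1-w}\le1$.

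*Step 4: Three cases.* Order the coordinates so that those with $B_{jj}<-1$ come first and $t_1\ge t_2$.

(a) Suppose that at least three diagonal entries are below $-1$. By (10)–(12) and Hölder's inequality,

$$
(1-p)Z(B)^2\le\mathsf EW_1\,(\mathsf EW_2^2\,\mathsf EW_3^2)^{1/2}\le0.634\cdot0.53<\mathrm e/8,
$$

so (9) holds.

(b) Suppose that exactly two are below $-1$ and $v_1^2\le7/8$. The other indices satisfy $t_j<pu_j^2$, so $r\le t_1+t_2+\rho$. Since $t_1\le7r/8$, it follows that

$$
\rho+r\le\min\{t_1+t_2+4/3,\ 8t_2+6\}.
$$

By (10), (11), and the Cauchy–Schwarz inequality,

$$
(1-p)Z(B)^2\le(1-\rho)(1+0.7\eta_1+0.64\eta_2).
$$

Using $t_1\ge t_2>1$, we find

$$
(\rho+r)(0.7\eta_1+0.64\eta_2)\le
\begin{cases}
(0.7\cdot\frac{10}3+0.64\cdot\frac{16}3)\,\mathrm e^{-2}<0.78,&t_1\le3,\\[2pt]
0.7\cdot\frac{22}3\,\mathrm e^{-6}+0.64\cdot14\,\mathrm e^{-2}<1.23,&t_1>3.
\end{cases}
$$

Since $\rho^2/(1-\rho)>1.28$, (9) follows.

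(c) Suppose that $v_1^2>7/8$, and take $v_1>0$. Then $r>8t_2>8$. Also $u_1^2\le1-v_1^2<1/8$, so $s^2\doteq pu_1^2/(1-p)\le1/4$.

By symmetry we may condition on the first sign being $1$. We use $-ry^2/2\le2/r-2y$ with $y=\delta^{\rm T}v$, and bound each remaining sign by $\cosh\ell\le\mathrm e^{\ell^2/2}$. With $z=\sqrt p\,\xi u-2v$, this gives

$$
Z(B)\le\mathrm e^{2/r}\,\mathsf E\exp\Big(z_1+\frac{\|z\|^2-z_1^2}2\Big)
=\mathrm e^{2/r}\,\mathsf E\exp\frac{5+p\xi^2-(1-z_1)^2}2 .
$$

Gaussian integration yields

$$
(1-p)Z(B)^2\le\exp\Big(5+\frac4r-\frac{(1+2v_1)^2}{1+s^2}\Big)\le\mathrm e^{-1.09}<\mathrm e/8 .
$$

Thus (9) holds in every case. ■

From now on, translate the problem so that $x^*=0$. Put

$$
g_k=\nabla f(x_k),\qquad s_k=\delta_k^{\rm T}g_k,\qquad S_k=s_k/\|g_k\|,\qquad V_k=2(f(x_k)-f(0)).
$$

Let $h_k$ be the component of $x_k/\|x_k\|$ orthogonal to $g_k$. If $x_k=0$, set $S_k=1$ and $h_k=0$. Given the past, $S_k^2$ has mean $1$ and second moment at most $3$. Finally, let

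$$
b_k=2\mu a_k-n\mu^2a_k^2,\qquad \pi_k=\prod_{j=1}^k(1-b_j).
$$

Direct computation gives

$$
1-b_j=\frac{a_j}{a_{j-1}}(1+n\mu^2a_ja_{j-1}),\qquad
a_ja_{j-1}=\frac{a_{j-1}-a_j}{2\mu},\qquad
a_{j-1}\le\frac{A\,a_j}{A-1}. \tag{13}
$$

Hence, for $k\ge m\ge0$,

$$
\frac{a_k}{a_m}\le\frac{\pi_k}{\pi_m}\le\mathrm e^{n\mu/(2A)}\frac{a_k}{a_m},\qquad
\sum_{j\ge1}\mu^2a_{j-1}^2\le\frac\mu{2(A-1)}. \tag{14}
$$

*Lemma 2:* Along every trajectory of (4),

$$
V_{k+1}\le V_k-a_k(2-na_k)s_k^2, \tag{15}
$$

$$
\|x_{k+1}\|^2\le(1-b_kS_k^2)\|x_k\|^2-2a_k\|x_k\|\,s_k\delta_k^{\rm T}h_k. \tag{16}
$$

The last term of (16) has conditional mean zero.

*Proof:* Smoothness and $\|\delta_k\|^2=n$ give (15). Omitting the index $k$, we have the identity

$$
\|x-as\delta\|^2=\|x\|^2-a(2x^{\rm T}g-na\|g\|^2)S^2-2a\|x\|\,s\,\delta^{\rm T}h .
$$

Functions in $\mathcal F$ satisfy $x^{\rm T}g\ge\mu\|x\|^2$ and $\|g\|^2\le(1+\mu)x^{\rm T}g-\mu\|x\|^2$ [17, Sec. 2.1]. Since $na\le1$, it follows that $2x^{\rm T}g-na\|g\|^2\ge(2\mu-na\mu^2)\|x\|^2$. The final assertion follows from $h\perp g$. ■

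We now prove Theorem 1, separately for the two deterministic constants $\Psi_1$ and $\Psi_2$. By scaling, assume $\|x_1\|=1$, so that $V_1\le1$.

*First bound:* Suppose $2\mu\chi<1$, and put $y_k=\|x_{k+1}\|/\sqrt{\pi_k}$. From (16) and concavity of the square root,

$$
y_k-y_{k-1}\le D_k\doteq-\nu_ks_k\delta_k^{\rm T}h_k+\omega_k(1-S_k^2),
$$

where $\nu_k=a_k\sqrt{\pi_{k-1}}/\pi_k$ and $\omega_k=y_{k-1}b_k/(2(1-b_k))$. By (13) and (14),

$$
\nu_k^2\le a_k/(A-1),\qquad 0\le\omega_k\le\mu a_{k-1}y_{k-1}.
$$

Define positive numbers $\varsigma_1,\varsigma_2$ by

$$
\varsigma_1^2=\frac1{\rho(A-1)(2-n/A)},\qquad \varsigma_2^2=\frac{\mu L^2}{A-1},
$$

and let $\varsigma=\varsigma_1+\varsigma_2$. The definition of $L$ says that $L=1+\varsigma\sqrt{2\Gamma}$.

Apply (2) to the first part of $D_k$, multiplied by $\sqrt{2\Gamma}/\varsigma_1$. Apply Lemma 4 to the second part, multiplied by $\sqrt{2\Gamma}/\varsigma_2$. Hölder's inequality with weights $\varsigma_1/\varsigma$ and $\varsigma_2/\varsigma$ then shows that

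$$
\exp\Big[\frac1\varsigma\sum_{j\le k}\Big(\sqrt{2\Gamma}\,D_j-\frac{\Gamma\nu_j^2s_j^2}{\rho\varsigma_1}-\frac{2\Gamma\omega_j^2}{\varsigma_2}\Big)\Big]
$$

is a supermartingale starting at $1$.

At the first $k$ with $y_k>L$, we have $\sum D_j>\varsigma\sqrt{2\Gamma}$. We also have $\sum\nu_j^2s_j^2\le\rho\varsigma_1^2$ by (15), and $2\sum\omega_j^2\le\varsigma_2^2$ by (14). The supermartingale therefore exceeds $\mathrm e^\Gamma$ at that time. By the maximal inequality for nonnegative supermartingales, this has probability at most $\gamma$. Outside this event, $\|x_{k+1}\|^2\le L^2\pi_k\le\Psi_1a_k$ for all $k$.

*Second bound:* Put $k_0=\kappa A/2$, $m=\lceil\Gamma\rceil$, and $z=m/(k_0+m)$. From (15), $n\le A$, and $\|g_j\|^2\ge\mu V_j$,

$$
V_{j+1}\le V_j\exp(-d_jS_j^2),\qquad d_j=\frac1{k_0+j}-\frac{k_0}{2(k_0+j)^2}.
$$

Here $\sum_{j>m}d_j^2\le1/(k_0+m)$. Apply Lemma 4 with $t=d_j\sqrt{\Gamma(k_0+m)}$ and use the maximal inequality. With probability at least $1-\gamma$, we get $\sum_{m<j\le k}d_j(1-S_j^2)\le2\sqrt z$ for all $k\ge m$. On this event,

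$$
\sum_{m<j\le k}d_jS_j^2\ge\log\frac{k_0+k+1}{k_0+m+1}-\frac{1-z}2-2\sqrt z .
$$

Since $(1-z)/2+2\sqrt z\le2$, we obtain

$$
V_{k+1}\le\mathrm e^2\,\frac{k_0+\Gamma+2}{k_0+k}\,V_1. \tag{17}
$$

For $k<m$, (17) holds because $V_k$ is nonincreasing. Finally, $\|x_{k+1}\|^2\le\kappa V_{k+1}\le\Psi_2a_k$.

It remains to bound $\Psi$. If $2\mu\chi\le1/4$, then $\Psi_1\le8\mathrm e^{1/4}(A+4\Gamma/\rho)$. Otherwise $\kappa A\le16\Gamma$, and $\Psi_2\le\mathrm e^2(2A+18\Gamma)$. Both quantities are at most $134(A+\Gamma)$. ■

## IV. PROOFS OF THE LOWER BOUNDS

The examples first create a large error in a direction of minimal curvature. The next lemma shows that this error then decays slowly.

*Lemma 3:* Let $f\in\mathcal F$, and let $v$ be a unit vector with $v^{\rm T}\nabla f(x)=\mu v^{\rm T}x$ for all $x$. Let $\mathcal E$ be an event determined by $\delta_1,\dots,\delta_m$ such that

$$
\mathsf E[v^{\rm T}x_{m+1}\mid\mathcal E]\ge M_1>0,\qquad \mathsf E[\|x_{m+1}\|^2\mid\mathcal E]\le M_2 .
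$$

Then, for $k\ge m$ and $\epsilon\in(0,1)$,

$$
\mathsf P\Big(\|x_{k+1}\|^2>(1-\epsilon)^2M_1^2\frac{a_k}{a_m}\Big)\ge\mathsf P(\mathcal E)\,\frac{\epsilon^2M_1^2}{\mathrm e^{1/4}M_2}.
$$

*Proof:* Given $\mathcal E$, the mean of $\|x_{k+1}\|$ is at least that of $v^{\rm T}x_{k+1}$, which is at least

$$
M_1\prod_{m<j\le k}(1-\mu a_j)\ge M_1\sqrt{a_k/a_m}.
$$

Its second moment is at most $\mathrm e^{1/4}M_2a_k/a_m$, by (16) and (14). Apply the Paley–Zygmund inequality $\mathsf P(X>(1-\epsilon)\mathsf EX)\ge\epsilon^2(\mathsf EX)^2/\mathsf EX^2$. ■

Throughout this section, $z_\pm=(1,\pm1,0,\dots,0)^{\rm T}/\sqrt2$.

### A. Proof of Theorem 2

*Part (i):* Suppose that (5) holds on $\mathcal Q$ for some $k$. Apply Lemma 3 with $f=\mu\|x\|^2/2$, $x_1=v$, $m=0$, and $\epsilon=1/2$. Since $\mathrm e^{-1/4}/4>\gamma$, we get $\alpha^2\ge Aa_k/4$. This proves the claim when $\Gamma<20A$.

Now let $\Gamma\ge20A$ and $m=\lfloor\Gamma\rfloor$. Let $\mathcal E$ be the event that $\delta_{j,1}=\delta_{j,2}$ for all $j\le m$. Since $\Gamma\ge40$,

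$$
10^{-5}\,\mathsf P(\mathcal E)=10^{-5}2^{-m}>\gamma. \tag{18}
$$

For $f=\mu\|x\|^2/2$ and $x_1=z_-$, the iterate does not move during the first $m$ steps on $\mathcal E$. Hence $k>m$.

Next put $\phi=\sqrt{\max\{\mu,A/m\}}\le1$, and consider

$$
f(x)=\frac\mu2\|x\|^2+\frac18\big((z_--\phi z_+)^{\rm T}x\big)^2,\qquad x_1=z_- .
$$

This function belongs to $\mathcal Q$, and Lemma 3 applies with $v=(z_++\phi z_-)/\sqrt{1+\phi^2}$.

On $\mathcal E$, for $j\le m+1$, we can write $x_j=z_-+u_jz_++r_j$, where $r_j$ vanishes in the first two coordinates. Up to an additive constant,

$$
f(x_j)=\frac\lambda2(u_j-D)^2+\frac\mu2\|r_j\|^2,\qquad
\lambda=\mu+\frac{\phi^2}4,\qquad
D=\frac\phi{4\lambda}\in\Big[\frac1{5\phi},\frac1\phi\Big].
$$

Given $\mathcal E$, the mean of $u_j-D$ is multiplied by $1-2\lambda a_j\ge0$ at step $j$. Since $A+2\mu m\le3m\phi^2$, we have $\sum_{j\le m}2\lambda a_j\ge1/6$. Therefore

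$$
\mathsf E[v^{\rm T}x_{m+1}\mid\mathcal E]\ge\frac{D(1-\mathrm e^{-1/6})}{\sqrt2}\ge\frac1{50\phi}.
$$

Because $f(x_j)$ is nonincreasing, $|u_j|\le2D$. In the expansion of $\|r_{j+1}\|^2$, the cross term has mean $-2\mu a_j\|r_j\|^2\le0$, given $\mathcal E$ and the past. Thus (15) gives

$$
\mathsf E[\|r_{m+1}\|^2\mid\mathcal E]\le\mathsf E\Big[\sum_{j\le m}na_j^2s_j^2\Bigm|\mathcal E\Big]\le1 .
$$

We may take $M_1=1/(50\phi)$, $M_2=6/\phi^2$, and $\epsilon=1/2$ in Lemma 3. Using $1/a_m\ge m\phi^2$ and (18), we conclude that $\|x_{k+1}\|^2>10^{-4}ma_k$ with probability greater than $\gamma$. Hence $\alpha^2\ge10^{-4}ma_k\ge10^{-5}(A+\Gamma)a_k$, as required.

*Part (ii):* The upper bound follows from Theorem 1, since $L\to1$.

For the lower bound, take $f=\mu\|x\|^2/2$ and $\|x_1\|=1$. Then $\|x_{k+1}\|^2=\prod_{j\le k}(1-b_jS_j^2)$. The variable $\|x_{k+1}\|^2/\pi_k$ has mean $1$. By (13) and (14), its second moment is at most

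$$
\prod_j\Big(1+\frac{2b_j^2}{(1-b_j)^2}\Big)\le\mathrm e^{2/(n-1)} .
$$

By Chebyshev's inequality, (5) forces $\pi_k\le(1+o(1))\alpha^2$. In particular $na_k\to0$, and (13) gives

$$
\log\frac{\pi_k}{na_k}=\frac\mu2(1-na_k)+O(1/n)=\frac\mu2+o(1).
$$

Solving for $k$ proves the claim. ■

### B. Proof of Corollary 1

For a quadratic function, the error is the noise-free error plus a term $w_{k+1}$ that does not depend on $x_1$. We have $w_1=0$ and

$$
\mathsf E\|w_{k+1}\|^2\le(1-b_k)\mathsf E\|w_k\|^2+\tfrac12n\sigma^2(n+k)^{-5/3}.
$$

By (14), $\mathsf E\|w_{k+1}\|^2\le2n\sigma^2(n+k)^{-2/3}$. Markov's inequality and Theorem 1, each at level $\gamma/2$, give the upper bound.

Conversely, suppose that the guarantee holds for some $k$. Replacing $x_1$ by $tx_1$ and letting $t\to\infty$ yields (5) for the noise-free recursion. Theorem 2(i) gives the first term of the lower bound, and also $k\ge n$.

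For the second term, take $f=\|x\|^2/4$ and $x_1=0$. Let the noise equal $\pm M$ with probability $p/2$ each, and $0$ otherwise, where $p=8\gamma/k$ and $M^2=\sigma^2/p$. With probability at least $kp(1-2kp)\ge4\gamma$, exactly one of the $2k$ noise variables is nonzero and it occurs at a step $j>k/2$. In that case,

$$
\|x_{j+1}\|^2=\tfrac14nM^2(n+j)^{-5/3}.
$$

Given such a noise sequence, the ratio $\|x_{k+1}\|^2/\|x_{j+1}\|^2$ lies in $[0,1]$ and has mean $\pi_k/\pi_j\ge1/2$. It therefore exceeds $1/4$ with probability at least $1/3$. So, with probability greater than $\gamma$,

$$
\|x_{k+1}\|^2>\frac{n\sigma^2}{256\gamma}(n+k)^{-2/3}.
$$

This forces $2k\ge n+k\ge(n\sigma^2/(256\beta^2\gamma))^{3/2}$. ■

### C. Proof of Theorem 3

*Spherical perturbations:* Let $\delta$ be uniform on the sphere of radius $\sqrt n$. Given $\delta^{\rm T}g$, its component orthogonal to $g$ is uniform on a sphere of radius at most $\sqrt n$ in $\mathbb R^{n-1}$. Comparing even moments with Gaussian ones, for $h\perp g$ and $\|h\|\le1$ we get

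$$
\mathsf E[\mathrm e^{t\delta^{\rm T}h}\mid\delta^{\rm T}g]\le\exp\frac{nt^2}{2(n-1)}.
$$

Thus (2) holds with $1-1/n$ in place of $\rho$. Apart from (2), the proof of Theorem 1 used only $\|\delta\|^2=n$, $\mathsf E\delta\delta^{\rm T}=I$, and $\mathsf ES_k^4\le3$. These hold on the sphere as well, so Theorem 1 holds there with the constant $1-1/n$.

*Reduction to a differential equation:* Fix a small $\epsilon\in(0,1/6)$. Let $F$ be convex, with $1$-Lipschitz gradient and $\nabla F(0)=0$, and suppose that $F$ is constant in the direction of a unit vector $v$. Let $Q_t$, $0\le t\le T$, be a piecewise constant family of laws on $\{-1,1\}^n$. Consider

$$
\dot x=-\mathsf E_{Q_t}[\delta\delta^{\rm T}]\,\nabla F(x),\qquad\|x(0)\|=1. \tag{19}
$$

Its *cost* is $\int_0^T\mathrm{KL}(Q_t)\,dt$, where $\mathrm{KL}$ is relative entropy with respect to the uniform law. Suppose that the cost is at most $J$ and that $M_1\doteq v^{\rm T}x(T)-1>0$.

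Take $\kappa=A$, $\Gamma=A(J+1)$, $x_1=x(0)$, and

$$
f=\frac\mu2\|x\|^2+(1-\mu)F\in\mathcal F .
$$

By Lemma 5, with $m=\lfloor AT\rfloor$, the event $\|x_{m+1}-x(T)\|\le1$ has probability at least $\exp(-A(J+o(1)))$ as $A\to\infty$. For large $A$, Lemma 3 then shows that (5) fails at every $k\ge m$ with $\alpha^2\le(1-\epsilon)^2M_1^2Aa_k$. For small $\alpha$, Theorem 2(i) excludes $k<m$. Hence

$$
\liminf_{\alpha\to0}\frac{K_{\mathcal F}}{k_*}\ge(1-\epsilon)^2\frac{M_1^2}{J+1}. \tag{20}
$$

If $F$ is quadratic, (20) also holds for $K_{\mathcal Q}$.

On the other hand, if $\Psi_1$ is computed with any constant $\rho'>0$ in place of $\rho$, then

$$
\frac\tau{k_*}\le\frac{\Psi_1}\Gamma\longrightarrow\Big(\frac1{\sqrt{J+1}}+\frac1{\sqrt{\rho'}}\Big)^2\qquad(A\to\infty). \tag{21}
$$

It remains to construct paths with large $J$ and large $M_1^2/J$.

*The extremal law:* Let $n=2+2N$ with $N$ even. Split the last $2N$ coordinates into two equal blocks, whose normalized indicator vectors are $\ell_1$ and $\ell_2$. Put

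$$
\theta=2-1/\rho,\qquad w=\sqrt{1-\theta}\,z_++\sqrt\theta\,\ell_1,\qquad Y=\delta^{\rm T}w .
$$

Let $Q$ have density $Z_N^{-1}\mathbf 1\{\delta^{\rm T}z_-=0\}\exp(\rho Y^2/2)$ with respect to the uniform law. The bound $\mathsf E\exp(sY^2/2)\le(1-s)^{-1/2}$ for $\rho<s<1$ gives uniform integrability. Since $1-\rho\theta=2(1-\rho)=\mathrm e/4$, the central limit theorem yields

$$
Z_N\longrightarrow\frac1{2\sqrt{1-\rho\theta}}\exp\frac{\rho(1-\theta)}{1-\rho\theta}=1 .
$$

The moment $m_N=\mathsf E_QY^2$ is at least $(2-\theta)/(2Z_N)$. We can therefore fix $N\ge1/\epsilon$ such that

$$
\mathrm{KL}(Q)=\frac\rho2m_N-\log Z_N\le(1+\epsilon)\frac\rho2m_N. \tag{22}
$$

For $\phi\in(0,1)$, use the coordinates $p=\ell_2^{\rm T}x$ and $q=(z_--\phi w)^{\rm T}x$. Both are constant along $v=(w+\phi z_-)/\sqrt{1+\phi^2}$.

*A quadratic example:* Take $F=q^2/(2(1+\phi^2))$, $x(0)=z_-$, and $Q_t=Q$. Then $z_-^{\rm T}x$ remains $1$, and $\dot q=-\phi^2m_Nq/(1+\phi^2)$. Stop when $q=\mathrm e^{-5/4}$. At that time $w^{\rm T}x=(1-\mathrm e^{-5/4})/\phi$. By (22), the cost is at most

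$$
J=(1+\epsilon)\frac{5\rho(1+\phi^2)}{8\phi^2}.
$$

As $\phi\to0$, we have $J\to\infty$ and

$$
\frac{M_1^2}{J+1}\longrightarrow\frac{8(1-\mathrm e^{-5/4})^2}{5\rho(1+\epsilon)}>\frac{1.233}{1+\epsilon}. \tag{23}
$$

*An extremal example:* Let $G(q)=q^2/4$ for $|q|\le2\sqrt\epsilon$, and $G(q)=\sqrt\epsilon\,|q|-\epsilon$ otherwise. Take

$$
F=p^2/2+G(q),\qquad x(0)=\ell_2 .
$$

This $F$ is convex and has a $1$-Lipschitz gradient, because $G'$ is $\frac12$-Lipschitz, $\|z_--\phi w\|^2\le2$, and $\ell_2\perp z_--\phi w$. Define $q_1>2\sqrt\epsilon$ by $G(q_1)=1/2-2\epsilon$.

The first stage moves from $(p,q)=(1,0)$ to $q=q_1$. Define a positive $C^1$ function $P$ on $[0,q_1]$ by

$$
P(q)^2/2=1/2-G(q)-\epsilon q/q_1 .
$$

Then $P(0)=1$ and $PP'+G'=-\epsilon/q_1<0$.

Consider sign vectors $d$ with $d^{\rm T}z_-=\sqrt2$ and $d^{\rm T}\ell_1=0$. They satisfy $d^{\rm T}w=0$. Their slopes $dp/dq=d^{\rm T}\ell_2/\sqrt2$ form a grid of mesh $\sqrt{2/N}$ in $[-\sqrt{N/2},\sqrt{N/2}]$. After increasing $N$ if necessary, there is a continuous piecewise linear $\tilde P$ with slopes in this grid, with $\tilde P(0)=1$, and with $\tilde P\tilde P'+G'\le-\epsilon/(2q_1)$.

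On each linear piece, let $Q_t$ be the point mass at a corresponding $d$. The solution of (19) then follows the graph $p=\tilde P(q)$, with

$$
\dot q=-2(\tilde P\tilde P'+G')\ge\epsilon/q_1 .
$$

It reaches $q_1$ in finite time. Neither the endpoint nor the cost $J_0$ of this stage depends on $\phi$.

In the second stage, take $Q_t=Q$. Under $Q$, the signs of the second block remain unbiased and independent of the others. Hence $z_-^{\rm T}x$ is constant and, while $q\ge2\sqrt\epsilon$,

$$
w^{\rm T}\dot x=\phi\sqrt\epsilon\,m_N .
$$

Stop when $q=2\sqrt\epsilon$. The displacement in the direction $w$ is

$$
R=\frac{q_1-2\sqrt\epsilon}\phi=\frac{1-6\epsilon}{2\phi\sqrt\epsilon},
$$

and the duration is $2R^2/((1-6\epsilon)m_N)$. By (22), the total cost is at most $J=J_0+(1+\epsilon)\rho R^2/(1-6\epsilon)$. As $\phi\to0$, we have $J\to\infty$ and $M_1/R\to1$, so

$$
\frac{M_1^2}{J+1}\longrightarrow\frac{1-6\epsilon}{(1+\epsilon)\rho}. \tag{24}
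$$

Now choose, in this order, $\epsilon$ small, $N$ large, $\phi$ small, and $A$ large. The lower bounds in Theorem 3 follow from (20) with (24) or (23). The upper bounds follow from (21) with $\rho'=\rho$ and $\rho'=1-1/n$. Finally, if Theorem 1 held for signs with some $\rho'>\rho$, then (21) would contradict (20) and (24). ■

## V. SOME REMARKS

First, distance and function value behave differently at high confidence. By (17), $O((\kappa A+\Gamma)/\alpha^2)$ iterations reduce the function gap by the factor $\alpha^2$. By Theorem 2, reducing the squared distance by the same factor takes order $\kappa(A+\Gamma)/\alpha^2$ iterations. At $\Gamma=\kappa A$, the second count is larger by a factor of order $\kappa$.

Second, $\rho$ is the largest constant for which (2) holds in all dimensions. A larger constant in (2) would give Theorem 1 with that constant, contrary to Theorem 3.

Third, Theorem 3 gives examples in which Bernoulli perturbations need almost $8/(8-\mathrm e)=1.514\ldots$ times as many iterations as spherical ones in (4). For quadratic functions it gives a ratio of almost $1.23$. This does not conflict with [3], which uses a different criterion. The examples have large $n$, $\kappa$, $A/n$, and $\Gamma/A$.

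Finally, the lower bounds concern the gains $1/(A+2\mu k)$ with $A\ge n$. Without noise, constant gains achieve logarithmic dependence on $1/\alpha$ [4]–[6].

## VI. NUMERICAL EXAMPLES

The table evaluates $\alpha^2(n+\tau_1)$ from (1) and $\alpha^2(n+\tau)=\Psi$ from Theorem 1, for $\kappa=2$ and $A=n$. We use $\tau_1$ as printed in [1]. The estimate (15) of that paper would require its parenthesized factor to be squared, which would enlarge the difference.

| $n$ | $\gamma$ | Rule of [1] | Theorem 1 |
|---|---|---|---|
| $4$ | $10^{-2}$ | $170$ | $157$ |
| $4$ | $10^{-6}$ | $1.65\times10^4$ | $293$ |
| $10^4$ | $10^{-2}$ | $1.65\times10^7$ | $1.44\times10^4$ |
| $10^4$ | $10^{-6}$ | $1.65\times10^9$ | $1.57\times10^4$ |

For the last two rows, the asymptotically optimal value from Theorem 2(ii) is $\mathrm e^{1/4}n\approx1.28\times10^4$.

## VII. CONCLUDING REMARKS

For the algorithm of [1] and small $\alpha$ and $\gamma$, the best a priori stopping number is now determined up to absolute constants. The confidence level enters logarithmically through the initial error and as $\gamma^{-3/2}$ through noise of finite variance. For the noise-free recursion, the leading constant is exact when $A=n\to\infty$, $\log(1/\gamma)=o(n)$, and $\alpha\to0$.

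The constant $1-\mathrm e/8$ is optimal over smooth strongly convex functions and all offsets $A\ge n$. Its optimal replacement for quadratic functions alone, or for $A=n$ alone, is not determined here.

## APPENDIX

The following two lemmas are standard; see [18] and [16], respectively, for the underlying arguments.

*Lemma 4:* If $\mathsf ES^2=1$ and $\mathsf ES^4\le3$, then $\mathsf E\exp(t(1-S^2))\le\exp(t^2)$ for all $t\ge0$.

*Proof:* Consider the quadratic polynomial that agrees with $z\mapsto\mathrm e^{-tz}$ at $0$ and is tangent to it at $3$. It majorizes this function on $[0,\infty)$ and has a nonnegative leading coefficient. Therefore $\mathsf E\,\mathrm e^{-tS^2}\le\frac23+\frac13\mathrm e^{-3t}$. The logarithm of the right side has value $0$ and slope $-1$ at $t=0$, and its second derivative is at most $2$ for $t\ge0$. ■

*Lemma 5:* Fix $n$, $F$, and a solution of (19) with cost at most $J$. Run (4) with $\mu=1/A$, $f=\mu\|x\|^2/2+(1-\mu)F$, and $x_1=x(0)$. Then, with $m=\lfloor AT\rfloor$ and as $A\to\infty$,

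$$
\mathsf P\big(\|x_{m+1}-x(T)\|\le1\big)\ge\exp\big(-A(J+o(1))\big).
$$

*Proof:* Let $\mathsf Q$ be the law under which $\delta_1,\dots,\delta_m$ are independent with laws $Q_{j/A}$. The iterates stay in a fixed bounded set, because $\|x_{j+1}\|\le(1+n/A)\|x_j\|$. On this set, $\nabla f\to\nabla F$ uniformly. Also, $Aa_j\to1$ uniformly for $j\le m$.

Under $\mathsf Q$, the martingale

$$
\sum_{j\le k}a_j\big(\delta_j\delta_j^{\rm T}-\mathsf E_{\mathsf Q}\delta_j\delta_j^{\rm T}\big)\nabla f(x_j),\qquad k\le m,
$$

has second moment $O(1/A)$. Doob's and Gronwall's inequalities give $x_{m+1}\to x(T)$ in $\mathsf Q$-probability.

Under $\mathsf Q$, the variable $\log(d\mathsf Q/d\mathsf P)$ is a sum of $m$ independent, uniformly bounded terms, and its mean is at most $AJ+O(1)$. Hence, with $\mathsf Q$-probability tending to one, both $\|x_{m+1}-x(T)\|\le1$ and $\log(d\mathsf Q/d\mathsf P)\le AJ+A^{2/3}$ hold. Changing the measure back to $\mathsf P$ proves the claim. ■
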